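# The degree of polynomial approximation under mixtures of product distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blais, O'Donnell, and Wimmer [BOW10] showed that threshold functions have low-degree approximators under every product distribution, so that polynomial regression learns them agnostically. For a mixture of product distributions, they first learn the mixture and then fit one polynomial per component. We ask whether a single polynomial would do: does low-degree approximability survive mixing?

We show that it does, for arbitrary components and with a degree bound independent of the dimension. In the worst case each new component *triples* the degree. For linear threshold functions under mixtures of $c$ product distributions, the worst-case degree for $L_1$ error $\epsilon$ is $3^{c+o(c)}\epsilon^{-2+o(1)}$. In a given dimension $n$, the cost of mixing is $2^{\Theta(\min\{c,\sqrt{c\log\log n}\})}$. Here the upper bound holds for all $c$, and the lower bound for $c\le\sqrt{\ln n}$.

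## 1 Introduction

We consider classification over a finite instance space $\mathcal X=X_1\times\cdots\times X_n$. A function on $\mathcal X$ has *order* $d$ if it is a sum of functions that each depend on at most $d$ attributes. These are the degree-$d$ polynomials in the one-out-of-$k$ encoding, and we use "order" and "degree" interchangeably. Our interest in them comes from the following algorithm.

> 1. Find the function $W$ of order $d$ with least $L_1$ loss on the training data.
> 2. Threshold $W$ at the value that gives the least training error.

The algorithm succeeds when the functions it competes with are close to functions of order $d$. Suppose that $f$ has this property under each of the distributions $\Pi_1,\dots,\Pi_c$. Must it have the property under their average?

For general distributions the answer is no. Parity is constant on the even strings and on the odd strings, yet it needs degree $n$ under the uniform distribution. This paper answers the question for product distributions.

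### 1.1 The learning framework

Examples come from an arbitrary distribution on $\mathcal X\times\{-1,1\}$ with marginal $\mathcal D$ on $\mathcal X$. An algorithm *agnostically learns* a class $\mathcal C$ if its expected error is at most $\mathrm{Opt}+\epsilon$, where $\mathrm{Opt}$ is the least error of a function in $\mathcal C$. When stating running times we assume $|X_i|\le\mathrm{poly}(n)$. Our approximation theorems need no such assumption.

**Theorem 1.1** ([KKMS08]) *Suppose every $f\in\mathcal C$ has an order-$d$ approximator $P$ with $\mathbf E_{\mathcal D}|P-f|\le\epsilon/2$. Then degree-$d$ polynomial regression agnostically learns $\mathcal C$ under $\mathcal D$ in time $\mathrm{poly}(n^d/\epsilon)$.*

### 1.2 When approximators are known to exist

Under a product distribution, the *noise sensitivity* $\mathbb{NS}_\delta(f)$ is the probability that $f$ changes when each attribute is resampled with probability $\delta$. A *linear threshold function* has the form $\mathrm{sgn}(\sum_i w_i(x_i))$.

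**Theorem 1.2** ([BOW10]) *Under any product distribution, every linear threshold function has $\mathbb{NS}_\delta(f)\le O(\sqrt\delta)$.*

This gives degree $O(1/\epsilon^4)$ for $L_1$ error $\epsilon$. The smoothing argument of Feldman, Kothari, and Vondrák [FKV20] improves the bound to $\tilde O(1/\epsilon^2)$.

Work on mixtures has avoided our question by changing the algorithm. The method of [BOW10] recovers the components using [FOS08] (see also [CM19]) and then applies rejection sampling. Wimmer [Wim10] handles permutation-invariant distributions one orbit at a time. Blanc, Lange, Strassle, and Tan [BLST25] lift learners to structured mixtures without learning the distribution. None of these methods produces a single low-degree approximator.

Low-degree approximators have recently been found for several families of graphical models [CGMV26, FYYZ26]. In the other direction, Feldman and Kothari [FK15] showed that OR needs degree $\Omega(\sqrt n)$ under a certain symmetric distribution. For unrestricted mixtures of product distributions we know of no earlier degree bound independent of $n$, even with two components.

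### 1.3 Overview of our results

For $n\ge16$, write
$$\Gamma=\Gamma(c,n)=\min\Big\{3^{\,c+O(\sqrt{c\log c})},\ 2^{O(\sqrt{c\log\log n})}\Big\},$$
where the implied constants are absolute. We show that every concentration or noise sensitivity bound for product distributions yields approximators under mixtures of $c$ of them. Up to logarithmic factors, the degree is multiplied by $\Gamma$. We assume nothing about the weights, the separation of the components, the alphabets, or the smallest attribute probabilities.

So for fixed $c$, the unmodified regression algorithm works under unknown mixtures. It also works when there is no mixture to learn, for example after the mixture has been conditioned on an arbitrary event of constant probability.

Both terms in $\Gamma$ have matching lower bounds. These are bounds on degree, and they do not rule out other algorithms with a better dependence on $c$.

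### 1.4 Outline of technical results

Write $\mathbf E_j$ and $\|\cdot\|_{\theta,j}$ for expectation and $L_\theta$ norm under $\Pi_j$. Section 2 studies *$d$-truncations*, the usual order-$d$ approximators obtained from the orthogonal decomposition. Our main theorem combines one truncation per component into a single function.

**Theorem 4.2** *Let $\Pi_1,\dots,\Pi_c$ be product distributions, $f:\mathcal X\to[-1,1]$, $d\ge1$, and $0<\eta<1/2$. Let $p_j$ be a $d$-truncation of $f$ under $\Pi_j$. There is a function $P$ of order $\Gamma\cdot d\cdot\mathrm{polylog}(d/\eta)$ such that, for every $k$ and $\theta\in\{1,2\}$,*
$$\|P-f\|_{\theta,k}\le 11\sum_{j=1}^c\|p_j-f\|_{\theta,j}+\eta .$$

We take $P=\sum_j\chi_jp_j$, where the $\chi_j$ form an approximate partition of unity built from pairwise likelihood-ratio tests. The difficulty is that a polynomial test for two components can be enormous under a third.

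Section 3 repairs this by adding zeros, and this is where the number 3 appears. A sum of bits with mean $\lambda$ fluctuates by about $\sqrt\lambda$. A degree-$D$ polynomial in that sum may have size $\lambda^D$, while a zero placed at $\lambda$ gains only a factor $\lambda^{-1/2}$. So $2D$ new zeros are needed. Section 5 shows that they cannot be avoided.

**Theorem 5.2** *For every $c\ge2$ and every sufficiently small $\epsilon$, there are $n$, a mixture of $c$ product distributions on $\{0,1\}^n$, and a linear threshold function that needs degree $\Omega(3^c/\epsilon^2)$ for $L_1$ error $\epsilon$.*

**Theorem 5.3** *Let $c$ and $n$ be sufficiently large, with $c\le\sqrt{\ln n}$. Under some mixture of $c$ product distributions on $\{0,1\}^n$, OR needs degree $2^{\Omega(\min\{c,\sqrt{c\log\log n}\})}$ for $L_1$ error $1/20$.*

## 2 Product probability spaces

### 2.1 Truncations

Let $\Pi=\pi_1\times\cdots\times\pi_n$, and let $J_i$ average over the $i$th attribute using $\pi_i$. The orthogonal decomposition of $f$ is given by
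$$f^I=\prod_{i\in I}(\mathrm{Id}-J_i)\prod_{i\notin I}J_i\,f,\qquad f^{=l}=\sum_{|I|=l}f^I.$$
These formulas define functions on all of $\mathcal X$, including points outside the support of $\Pi$. For complex $z$, the noise operator is
$$T_zf=\prod_i\big(J_i+z(\mathrm{Id}-J_i)\big)f=\sum_l z^lf^{=l}.$$

**Definition 2.1** *A* $d$-truncation *of $f$ under $\Pi$ is a function $p=\sum_{l\le d}\rho_lf^{=l}$ with every $\rho_l\in[0,1]$.*

In the next two lemmas, $|f|\le1$, $d\ge1$, and $p$ is a $d$-truncation of $f$ under $\Pi$.

**Lemma 2.2** *Fix the attributes in a set $I$ to arbitrary values. The $L_2$ norm of $p$ over the remaining attributes is at most $3^{|I|}$.*

**Proof:** Group the terms of $p$ by the intersection $I'$ of their index set with $I$. The function $\prod_{i\in I'}(\mathrm{Id}-J_i)\prod_{i\in I\setminus I'}J_if$ is bounded by $2^{|I'|}$. The group for $I'$ is obtained from it by decomposing orthogonally in the remaining attributes and multiplying each part by a number in $[0,1]$. So the group has norm at most $2^{|I'|}$. Sum over $I'\subseteq I$. □

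### 2.2 Changing the distribution

For product distributions $\Pi,\Pi'$, put
$$h_i=\sum_{a\in X_i}\Big(\sqrt{\pi_i(a)}-\sqrt{\pi_i'(a)}\Big)^2,\qquad H(\Pi,\Pi')=\sum_ih_i .$$
The case $\Pi'=\Pi$ of the following lemma goes back to Bourgain [Bou80].

**Lemma 2.3** $\|p-f\|_{L_4(\Pi')}\le(2+H)^{O(d)}$, *where* $H=H(\Pi,\Pi')$.

**Proof:** Let $|z|=t=1/(640(1+H))$. Consider one attribute, and set $\nu=(1-t)\pi+t\pi'$. Write a complex function $g$ as $a+u$, where $a=\mathbf E_\pi g$. The quantity
$$|a+u|^4-|a|^4-4|a|^2\mathrm{Re}(\bar au)=2|a|^2|u|^2+\big(2\mathrm{Re}(\bar au)+|u|^2\big)^2$$
lies between $1/5$ and $10$ times $|a|^2|u|^2+|u|^4$.

Let $Q=(\mathbf E_\pi+\mathbf E_{\pi'})[|a|^2|u|^2+|u|^4]$. Since $\mathbf E_\pi u=0$, Cauchy–Schwarz gives $|a||\mathbf E_{\pi'}u|\le\sqrt{2hQ}$. Hence
$$\mathbf E_{\pi'}|a+zu|^4\le|a|^4+4t|a|^2\sqrt{2hQ}+10t^2Q,$$
$$\mathbf E_\nu|g|^4\ge|a|^4-4t|a|^2\sqrt{2hQ}+tQ/5.$$
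The first expectation exceeds the second by at most $8t|a|^2\sqrt{2hQ}-tQ/10\le320th|a|^4$. As $|a|^4\le2\mathbf E_\nu|g|^4$, we obtain
$$\mathbf E_{\pi'}|T_zg|^4\le(1+640th)\,\mathbf E_\nu|g|^4.$$

Applying this to each attribute in turn gives $\mathbf E_{\Pi'}|T_zf|^4\le e^{640tH}\le e$. Cauchy's formula on the circle $|z|=t$ now gives $\|f^{=l}\|_{L_4(\Pi')}\le2t^{-l}$. Sum over $l\le d$. □

### 2.3 Univariate polynomials

We need two standard facts. The first follows from Jackson's theorem and amplification; see [DGJSV10]. The second is Chebyshev's growth bound.

**Fact 2.4** *Let $-1\le a<b\le1$ and $0<\xi<1/2$. Some polynomial of degree $O(\log(1/\xi)/(b-a))$ maps $[-1,1]$ into $[0,1]$, is at most $\xi$ on $[-1,a]$, and is at least $1-\xi$ on $[b,1]$.*

**Fact 2.5** *If $|q|\le1$ on $[-1,1]$, then $|q(t)|\le(2|t|)^{\deg q}$ for $|t|\ge1$.*

## 3 Controlling a polynomial under distant components

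Fix product distributions $\Pi_1,\dots,\Pi_c$ and set $A=\sqrt{c\ln3c}$. For the upper bounds we may assume $2\le c\le\log^2n$. Indeed, for larger $c$ we have $\Gamma\ge n$, and every function has order $n$. In this range, factors $e^{O(A)}$ can be absorbed into $\Gamma$. The letter $C$ denotes a sufficiently large absolute constant, and $\bar s$ denotes the function $s$ clipped to $[0,1]$.

Let $Y=\sum_iy_i(x_i)$ and $V=\sum_iv_i(x_i)$, where $y_i^2\le v_i\le1$. Put
$$N=|Y|+V,\qquad L_m=|\mathbf E_mY|+\mathbf E_mV.$$
Under $\Pi_m$, both $Y$ and $V$ have variance at most $L_m$.

**Lemma 3.1** *Let $r\ge1$, $S\ge re^{CA}$, and $c^2\le D_0\le L/S$. Let $j,k$ satisfy $L_j,L_k\le L/S$. Suppose $s_0$ has order $D_0$ and*
$$0\le s_0\le1\ \text{ where }N\le L,\qquad |s_0|\le(2N/L)^{D_0}\ \text{ where }N>L.\tag{1}$$
*Then there is a function $s$ of order $\Gamma D_0$ such that:*

*(a) $\|s-\bar s\|_{r,m}\le2e^{-D_0}$ for every $m$;*

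*(b) $|s|\le s_0\mathbf 1[N\le L]+\mathcal E$ for some function $\mathcal E$ with $\|\mathcal E\|_{r,k}\le e^{-L/S}$;*

*(c) $\Pi_j[N\le L\text{ and }s<0.9s_0]\le2e^{-\Omega(\sqrt S)}$.*

**Proof:** *Step 1: a single statistic.* For $\alpha$ uniform in $[-1,1]$, the event $|\mathbf E_m[Y+\alpha V]|<L_m/4c$ has probability at most $3/(4c)$. Fix an $\alpha$ for which it occurs for no $m$, and define
$$U=Y+\alpha V-\mathbf E_j[Y+\alpha V],\quad u_m=\mathbf E_mU,\quad \sigma_0=\frac L{16c},\quad\sigma_m=\max\{|u_m|,\sigma_0\}.$$
Then $L_m\le8c\sigma_m$.

Call component $m$ *inner* if $|u_m|\le\sigma_0$, and *outer* otherwise. Components $j$ and $k$ are inner. Renumber so that the outer components are $1,\dots,c'$, in increasing order of $\sigma_m$. Set
$$\tau=\frac1{2c+1},\qquad a_m=A+\ln(\sigma_m/\sigma_0),\qquad\omega_m=\tfrac13e^{-(1-\tau)a_m/2}.$$
Let $\mathrm{dev}_m=|Y-\mathbf E_mY|+|V-\mathbf E_mV|$, and let $G_m$ be the set where $\mathrm{dev}_m\le\omega_m\sigma_m$. On $G_m$ we have $|U-u_m|\le\omega_m\sigma_m$, $|U|\le\frac43\sigma_m$, and $N\le9c\sigma_m$. In particular, $N\le L$ on $G_m$ when $m$ is inner.

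*Step 2: adding zeros.* We take $s=s_0F_1\cdots F_{c'}$, where $F_m$ is a polynomial in $U$ of degree $\Delta_m$. Put $\Delta_0=D_0$ and $D_m=\Delta_0+\cdots+\Delta_m$. Given the earlier factors, let
$$b_m=\frac1{a_m}\sum_{i=0}^{m-1}\Delta_i\,(a_m-a_i+\ln3c),$$
and let $\mu_m$ be the least multiple of $2c$ that is at least $(2+1/c)b_m$. With $t=U/u_m$, define
$$F_m=\begin{cases}\big((1-t)^c(1+ct)\big)^{\mu_m/c}&\text{if }\sigma_m\ge2c\,\sigma_{m-1}\quad\text{(a wide gap)},\\[2pt] (1-t^2)^{\mu_m}&\text{otherwise}\quad\text{(a narrow gap)}.\end{cases}$$
In both cases:

- $0\le F_m\le1$ when $|U|\le\frac43\sigma_{m-1}$;
- $F_m\ge1-c\Delta_mt^2$ when $|t|\le1/c$;
- $|F_m|\le(1+c|t|)^{\Delta_m}$ everywhere;
- $|F_m|\le(3\omega_m)^{\mu_m}\le e^{-a_mb_m}$ on $G_m$.

Let $m$ be outer. On $G_m$ we have $|s_0|\le(2\sigma_m/\sigma_0)^{D_0}$, and $|F_i|\le(3c\sigma_m/\sigma_i)^{\Delta_i}$ for $i<m$. The product of these bounds is at most $e^{a_mb_m-D_0}$. The factors after $F_m$ lie in $[0,1]$ on $G_m$. When $m$ is inner, all the factors lie in $[0,1]$ on $G_m$. Therefore
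$$|s|\le e^{-D_0}\text{ on }G_m\text{ for outer }m,\qquad0\le s\le s_0\le1\text{ on }G_m\text{ for inner }m.\tag2$$

*Step 3: the degree.* Since $a_i\ge A\ge\ln3c$, we have $b_m\le D_{m-1}$. Put $b_0=0$ and $\gamma_m=1-a_{m-1}/a_m$. The identity
$$a_mb_m=a_{m-1}b_{m-1}+D_{m-1}(a_m-a_{m-1})+\Delta_{m-1}\ln3c$$
gives
$$b_m\le b_{m-1}+\gamma_mD_{m-1}+(A/c)\Delta_{m-1}.\tag3$$
Rounding up to $\mu_m$ adds at most $4c\le4D_0/c$ to $\Delta_m$.

At a wide gap, $\Delta_m=(1+1/c)\mu_m\le(2+O(1/c))D_{m-1}$. At a narrow gap, $\gamma_m\le A/c$. Since $b_{m-1}\le D_{m-1}/2$, inequality (3) gives $b_m\le(1/2+2A/c)D_{m-1}$, and so $\Delta_m=2\mu_m\le(2+O(A/c))D_{m-1}$. Thus each step multiplies the degree by at most $3+O(A/c)$, and
$$D_m\le3^ce^{O(A)}D_0.\tag4$$

For a second bound, note that always $\Delta_m\le5b_m+4D_0/c$. For $m\ge2$, inequality (3) then gives
$$b_m\le(1+5A/c)b_{m-1}+(\gamma_m+4/c)D_{m-1}.$$
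Fix $\rho\in(0,1]$ and let $\Theta_m=D_m+b_m/\rho$. We have $\Theta_1=O(D_0/\rho)$ and
$$\Theta_m\le\Theta_{m-1}\exp\Big(O\big(\rho+A/c+(\gamma_m+1/c)/\rho\big)\Big).$$
Because $\sum_{i\le m}\gamma_i\le\ln a_m$, it follows that $D_m\le D_0\exp(O(c\rho+A+(\ln a_m)/\rho))$. Choose $\rho=\sqrt{(\ln a_m)/c}$, or use (4) if this exceeds 1. As $a_m\ge A$, the result is
$$D_m\le D_0\,e^{O(\sqrt{c\ln a_m})}.\tag5$$
Since $a_m\le A+\ln4n$, bounds (4) and (5) show that $s$ has order $\Gamma D_0$.

*Step 4: the tails.* For $a\ge A$ we have $O(\sqrt{c\ln a})-\tau(a-A)\le O(A)$, as one sees from $\ln a\le3\ln c+a/c^3$. So (5) implies
$$\sum_{i=0}^{c'}\Delta_i(\sigma_0/\sigma_i)^\tau\le e^{O(A)}D_0.\tag6$$
Put $\nu=1+N/\sigma_0$, so that $|U|\le\nu\sigma_0$. Using $\ln(1+x)\le x^\tau/\tau$, we obtain at every point
$$\ln|s|\le\sum_{i=0}^{c'}\Delta_i\ln(1+c\nu\sigma_0/\sigma_i)\le e^{O(A)}D_0\,\nu^\tau.$$

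Fix any component $m$, and split the complement of $G_m$ into shells. Shell 0 is the set where $\omega_m\sigma_m<\mathrm{dev}_m\le2\sigma_m$. For $i\ge1$, shell $i$ is the set where $2^i\sigma_m<\mathrm{dev}_m\le2^{i+1}\sigma_m$. Let $\phi_i=(2^i\sigma_m/\sigma_0)^\tau$. On shell $i$ we have $\ln|s|\le e^{O(A)}D_0\phi_i$.

Bernstein's inequality gives
$$\Pi_m[\mathrm{dev}_m>w]\le4\exp\big(-\Omega(\min\{w^2/(c\sigma_m),\,w\})\big).$$
Also $\omega_m^2\sigma_m\ge e^{-A}\sigma_0\phi_0/9$ and $2^i\sigma_m\ge\sigma_0\phi_i$. Hence shell $i$ has probability at most $4\exp(-e^{-O(A)}L\phi_i)$. Since $rD_0\le rL/S\le e^{-CA}L$ and $L/S\ge c^2$,
$$\mathbf E_m\big[|s|^r\mathbf 1_{\mathcal X\setminus G_m}\big]\le\sum_{i\ge0}4\exp\big(-e^{-O(A)}L\,2^{i\tau}\big)\le e^{-rL/S}.$$
Together with (2), this proves (a) and (b).

*Step 5: the component $j$.* If $|U|\le\sqrt L$, then the first two properties of the factors and (6) give
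$$1-F_1\cdots F_{c'}\le c\sum_i\Delta_iU^2/\sigma_i^2\le e^{O(A)}D_0/L\le0.1.$$
Under $\Pi_j$, the sum $U$ has mean zero and variance at most $4L/S$. Since $L\ge S$, Bernstein's inequality proves (c). □

## 4 Approximation under mixtures

Fix $f,p_1,\dots,p_c,d,\eta$ as in Theorem 4.2, and set
$$\zeta=(\eta/10c)^2,\qquad M=8\lceil\ln(1/\zeta)\rceil,\qquad r=6c^2M,\qquad S=\lceil e^{CA}\ln^4(d/\zeta)\rceil.$$
We take $C$ large enough that Lemma 3.1 applies and that $\ln^3(dS/\zeta)/S$ is below any constant we need. We make no attempt to optimize powers of $S$.

### 4.1 Testing one component against another

**Lemma 4.1** *For each $j\ne k$ there is a function $s=s_{jk}$ of order $\Gamma dS^{16}$ such that:*

*(i) $\|s-\bar s\|_{r,m}\le e^{-dS}$ for every $m$;*

*(ii) $\Pi_j\{x:\Pi_j(x)\ge\Pi_k(x),\ s(x)<1/2\}\le\zeta$;*

*(iii) $\|s\cdot(p_j-f)\|_{\theta,k}\le e\|p_j-f\|_{\theta,j}+\zeta$ for $\theta\in\{1,2\}$;*

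*(iv) $\|s\cdot(p_j-f)\|_{3,k}\le e^{dS/4}$.*

**Proof:** Write $\pi_i$ and $\pi_i'$ for the marginals of $\Pi_j$ and $\Pi_k$, and let $H=H(\Pi_j,\Pi_k)$. In each of two cases we construct $s_0$ and obtain $s$ from Lemma 3.1 with $D_0\ge2dS$. Property (i) then follows from (a).

*Case 1: $H\ge dS^4$.* Let $y_i=(\pi_i'-\pi_i)/(\pi_i'+\pi_i)$, with $0/0=0$, and let $v_i=y_i^2$. Put $T=\mathbf E_jV+\mathbf E_kV$. Then $H\le T\le2H$ and $\mathbf E_kY=-\mathbf E_jY=T/2$. Take $L=2ST$, $D_0=2dS^4$, and
$$s_0=\big(1-(1-t^2)^{S^3}\big)^{dS},\qquad t=\frac{Y-T/2}{2L}.$$
This lies in $[0,1]$ when $|Y|\le L$, so Fact 2.5 gives (1).

Under $\Pi_j$, we have $Y\le0$ and $N\le L$ except with probability $e^{-\Omega(T)}$. On that event $|t|\ge1/(8S)$, so $s_0\ge1-dSe^{-S/64}\ge0.6$. With (c), this gives (ii).

Where $N\le L$ we have $s_0\le(S(Y-T/2)^2/T^2)^{dS}$. Bernstein's inequality gives $\|Y-T/2\|_{24dS,k}^2\le O(dST)$. So (b) yields
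$$\|s\|_{12,k}\le2X^{-dS}\quad\text{for some }X=\Theta\big(T/(dS^2)\big)\text{ with }X\ge e.$$
Since $\ln(2+H)\le O(\ln(dS))\ln X$, Lemma 2.3 and Hölder's inequality give $\|s\cdot(p_j-f)\|_{3,k}\le\zeta$. This proves (iii) and (iv).

*Case 2: $H<dS^4$.* Now the components may overlap, and we use a clipped likelihood ratio, as in Huber's robust test [Hub65]. Let $\ell_i=\ln(\pi_i/\pi_i')\in[-\infty,\infty]$, with $\ell_i=0$ where both probabilities vanish. Let $z_i$ be $\ell_i$ clipped to $[-B,B]$, where $B=\ln(4000dS^4/\zeta^2)$, and let $Z=\sum_iz_i$.

Lemma 3.1 needs the degree to be much smaller than $L$. To arrange this we separate the small and large terms of $Z$. Put $K=S^4$ and
$$y_i=Kz_i\mathbf 1[|z_i|\le1/K],\qquad v_i=\min\{1,K^2z_i^2\}.$$
Then $|Z|\le|Y|/K+BV$.

We first bound $L_j$ and $L_k$. Since $\min\{1,z_i^2\}\le O((1-e^{-\ell_i/2})^2)$, we have $\mathbf E_jv_i\le O(K^2h_i)$. On the set $\{|z_i|>1/K\}$ we have $|\pi_i-\pi_i'|\le5K(\sqrt{\pi_i}-\sqrt{\pi_i'})^2$. So the two probabilities of its complement differ by at most $5Kh_i$. That difference equals $\mathbf E_j[(1-e^{-z_i})\mathbf 1[|z_i|\le1/K]]$, and $|z-(1-e^{-z})|\le z^2$ for $|z|\le1$. Hence $|\mathbf E_jy_i|\le O(K^2h_i)$. By symmetry the same bounds hold under $\Pi_k$, so $L_j,L_k\le O(dS^{12})$.

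Take $L=dS^{17}$, $D_0=L/S$, and $R=3BL/K$. For each power of two $w\in[1,R]$, Fact 2.4 gives a polynomial of degree $O(R)$ that maps $[-R,R]$ into $[0,1]$, is at most $e^{-2w}$ on $[-R,-w]$, and is at least $1-e^{-2w}$ on $[0,R]$. Their product $q$ has degree $O(R\ln R)$ and satisfies
$$0\le q(z)\le\min\{1,e^{z+1}\}\text{ on }[-R,R],\qquad q\ge0.84\text{ on }[0,R].$$

Let $\xi=e^{-R}(2K)^{-2\deg q}$. There is a polynomial $\psi$ of degree $O(\sqrt K\ln(1/\xi))$ that maps $[0,L]$ into $[0,1]$, is at least $0.9$ on $[0,L/K]$, and is at most $\xi$ on $[2L/K,L]$. To get it, use Fact 2.4 to find a polynomial $g$ that steps down between $\sqrt{1/K}$ and $\sqrt{2/K}$, and put $\psi(Lt^2)=g(t)g(-t)$. Define
$$s_0=q(Z)^2\,\psi(V).$$

Suppose $N\le L$. If $V\le2L/K$, then $|Z|\le R$. Otherwise $\psi(V)\le\xi$, while $|q(Z)|\le(2K)^{\deg q}$ by Fact 2.5. In either case,
$$0\le s_0\le1\quad\text{and}\quad s_0\le\min\{1,e^{Z+1}\}+e^{-R}.\tag7$$
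Where $N>L$, Fact 2.5 bounds $|s_0|$ by $2N/L$ raised to the power
$$O(\ln K\deg q+\deg\psi)=O\big(B\ln R\ln K\cdot L/\sqrt K\big)\le D_0.$$
So $s_0$ has order $D_0$ and satisfies (1).

For (ii), put $\beta=4He^{-B}\le\zeta^2/1000$. We have $\pi_i[\ell_i>B]\le4h_i$ and $\mathbf E_je^{-z_i}\le1+4h_ie^{-B}$. If $x$ is in the support of $\Pi_j$, with $\Pi_j(x)\ge\Pi_k(x)$ and $Z(x)<0$, then some $\ell_i(x_i)$ exceeds $B$. Such points therefore have $\Pi_j$-probability at most
$$\sum_i\mathbf E_j\big[\mathbf 1[\ell_i>B]\,e^{-Z}\big]\le\beta e^\beta.$$
Also $N\le L$ and $V\le L/K$, except with $\Pi_j$-probability $e^{-\Omega(L/K)}$. When these two conditions hold and $Z\ge0$, we have $s_0\ge0.6$. With (c), this gives (ii).

For (iii), observe that $\pi_i'e^{z_i}\le\pi_i+\nu_i$, where the measure $\nu_i=e^{-B}\pi_i'\mathbf 1[\ell_i<-B]$ has mass at most $4h_ie^{-B}$. Expand $\prod_i(\pi_i+\nu_i)$ according to the set $I$ of attributes that use $\nu_i$. By Lemma 2.2, and because $(3^{|I|}+1)^\theta\le16^{|I|}$ for nonempty $I$,
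$$\mathbf E_k\big[e^Z|p_j-f|^\theta\big]\le\mathbf E_j|p_j-f|^\theta+e^{16\beta}-1.\tag8$$
Lemma 2.3 gives $\|p_j-f\|_{4,k}\le e^{dS/8}$. So the terms $e^{-R}$ in (7) and $\mathcal E$ in (b) contribute at most $\zeta/2$ to the left side of (iii), and (8) bounds the rest. Finally, (iv) follows from Hölder's inequality and $\|s\|_{12,k}\le2$. □

### 4.2 Combining the approximators

**Theorem 4.2** *There is a function $P$ of order $\Gamma\cdot d\cdot\mathrm{polylog}(d/\eta)$ with $\|P-f\|_{\theta,k}\le11\sum_j\|p_j-f\|_{\theta,j}+\eta$ for every $k$ and $\theta\in\{1,2\}$.*

**Proof:** Let $\mathrm{amp}(t)=\Pr[\mathrm{Bin}(M,t)\ge M/4]$. This is a polynomial of degree at most $M$ with no constant term. On $[0,1]$ it is at most $4t$ by Markov's inequality, and on $[1/2,1]$ it is at least $1-\zeta$ by Hoeffding's. Define
$$g_j=\prod_{k\ne j}\mathrm{amp}(s_{jk}),\qquad\chi_j=g_j\prod_{i<j}(1-g_i),\qquad\chi_0=\prod_{i=1}^c(1-g_i),$$
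and let $P=\sum_{j\ge1}\chi_jp_j$. Its order is at most $d+r\Gamma dS^{16}$, which has the claimed form. Since $\chi_0+\cdots+\chi_c=1$,
$$P-f=\sum_{j\ge1}\chi_j\cdot(p_j-f)-\chi_0f.$$

Fix $k$, and put $s_{kk}=1$. We can write $\chi_j=s_{jk}\Phi_j(\mathbf s)$, where $\Phi_j$ is a polynomial in the vector $\mathbf s$ of all the tests and $0\le\Phi_j(\bar{\mathbf s})\le4$. Likewise write $\chi_0=\Phi_0(\mathbf s)$. Each $\Phi_j$ has degree at most $r/6$, and the absolute values of its coefficients sum to $e^{O(r)}$. Replace the factors of each monomial by their clipped versions, one at a time. By (i) and Hölder's inequality,
$$\|\Phi_j(\mathbf s)-\Phi_j(\bar{\mathbf s})\|_{6,k}\le e^{O(r)-dS}\le e^{-dS/2}.$$
Properties (iii) and (iv) also hold for $j=k$, the latter by Lemma 2.3. Hence for every $j\ge1$,
$$\|\chi_j\cdot(p_j-f)\|_{\theta,k}\le4e\|p_j-f\|_{\theta,j}+4\zeta+e^{-dS/4}.$$

It remains to bound $\chi_0$. For each $x$, choose $j(x)$ to maximize $\Pi_j(x)$. On the set where $j(x)=j$ we have $\Pi_k\le\Pi_j$. So by (ii), except with $\Pi_k$-probability $c^2\zeta$, we have $s_{j(x),l}(x)\ge1/2$ for all $l$. In that case $\Phi_0(\bar{\mathbf s})\le c\zeta$. Thus
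$$\|\chi_0\|_{2,k}\le c\sqrt\zeta+c\zeta+e^{-dS/2}.$$
The triangle inequality completes the proof. □

### 4.3 Consequences for learning

As in [BOW10], say that $f$ is *$\epsilon$-concentrated up to order $d$* if some function of order $d$ approximates it with squared error at most $\epsilon$. Under a product distribution the best such function is a $d$-truncation. Theorem 4.2 with $\theta=2$ therefore gives the following.

**Corollary 4.3** *If $f:\mathcal X\to[-1,1]$ is $\epsilon$-concentrated up to order $d$ under each of $c$ product distributions, then it is $O(c^2\epsilon)$-concentrated up to order $\Gamma\cdot d\cdot\mathrm{polylog}(d/\epsilon)$ under every mixture of them.*

This extends the concentration bounds of [BOW10] to mixtures, including their bound for $\mathrm{AC}^0$. For threshold functions it is better to take $\theta=1$.

**Theorem 4.4** *Under any mixture of $c$ product distributions, every Boolean function of $t$ linear threshold functions has an approximator with $L_1$ error $\epsilon$ and order $D=\Gamma\cdot\tilde O(t^2/\epsilon^2)$. Hence polynomial regression agnostically learns this class in time $n^{O(D)}$, with no knowledge of the components or their weights.*

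**Proof:** Put $\epsilon'=\epsilon/(100c)$. By Theorem 1.2 and a union bound, some $\delta=\Omega((\epsilon'/t)^2)$ has $\mathbb{NS}_\delta(f)\le\epsilon'$ under every component. Following [FKV20], let $p_j$ be the part of $T_{1-\delta}f$ of order at most $d=\lceil\ln(1/\epsilon')/\delta\rceil$, computed under $\Pi_j$. Then
$$\|p_j-f\|_{1,j}\le2\,\mathbb{NS}_\delta(f)+(1-\delta)^d\le3\epsilon'.$$
Theorem 4.2 with $\eta=\epsilon/10$ gives error at most $\epsilon/2$ under each component. Now apply Theorem 1.1. □

If a distribution is pointwise at most $\kappa$ times such a mixture, the approximation error grows by a factor of at most $\kappa$. So Theorem 4.4 holds for it with $D=\Gamma\cdot\tilde O(\kappa^2t^2/\epsilon^2)$.

## 5 Lower bounds

Let $\mathcal B_\lambda$ be the product distribution on $\{0,1\}^n$ in which each bit has mean $\lambda/n$. Our target functions depend only on the Hamming weight $|x|$. By symmetrization [MP69] and Jensen's inequality, it suffices to consider approximators $q(|x|)$ with $q$ univariate.

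### 5.1 Counting zeros

**Lemma 5.1** *Let $D,K\ge2$ and $W=C\ln(KD)$. Let $1\le\lambda_1<\lambda_2<\cdots\le n/2$, and suppose the numbers $a_j=\ln\lambda_j$ satisfy $a_j-a_{j-1}\ge W$. Let $q$ have degree at most $D$, and let $x_0\in[0,\lambda_1]$ satisfy $q(x_0)\ne0$. Write $N_j$ for the number of complex zeros of $q$ within distance $4D\lambda_j$ of $x_0$, counted with multiplicity. Put $n_1=N_1$ and $n_j=N_j-N_{j-1}$. If $j\ge2$ and $\mathbf E_{\mathcal B_{\lambda_j}}|q|\le K|q(x_0)|$, then*
$$n_j\,(a_j/2+W)+W\ \ge\ \sum_{i<j}n_i\,(a_j-a_i-W).$$

**Proof:** Under $\mathcal B_{\lambda_j}$, each weight has probability $O(\lambda_j^{-1/2})$. By the inequalities of Markov and Chebyshev and a union bound, there is a weight $x\in[\lambda_j/2,2\lambda_j]$ that satisfies $|q(x)|\le4K|q(x_0)|$ and is at distance $\Omega(\sqrt{\lambda_j}/D)$ from every zero. Now
$$\frac{|q(x)|}{|q(x_0)|}=\prod_{q(z)=0}\frac{|x-z|}{|x_0-z|}.$$
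The zeros not counted by $N_j$ together contribute at least $(1-1/(2D))^D\ge1/2$. Each zero counted by $n_j$ contributes at least $e^{-a_j/2-W}$. For $i<j$, each zero counted by $n_i$ contributes at least $\lambda_j/(16D\lambda_i)\ge e^{a_j-a_i-W}$. Take logarithms. □

### 5.2 Each component can triple the degree

We use the following known bound [Gan08, DKPZ21]: under the standard Gaussian distribution, approximating $\mathrm{sgn}$ to $L_1$ error $\epsilon$ requires degree $\Omega(1/\epsilon^2)$.

**Theorem 5.2** *For every $c\ge2$ and every sufficiently small $\epsilon$, there are $n$, a mixture of $c$ product distributions on $\{0,1\}^n$, and a linear threshold function that needs degree $\Omega(3^c/\epsilon^2)$ for $L_1$ error $\epsilon$.*

**Proof:** Choose $d=\Omega(1/\epsilon^2)$ so that every polynomial of degree less than $d$ has Gaussian error greater than $2\epsilon$. For a sufficiently large $\lambda$, every such polynomial $q$ also satisfies
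$$\sum_{0\le x\le2\lambda}\frac{e^{-\lambda}\lambda^x}{x!}\,\big|q(x)-\mathrm{sgn}(x-\lambda)\big|>2\epsilon.\tag9$$
Otherwise, take counterexamples with $\lambda\to\infty$ and rescale them to $q(\lambda+\sqrt\lambda\,t)$. By the central limit theorem, each is bounded at some point in each of $d$ fixed separated intervals, so the coefficients are bounded. A subsequential limit then has Gaussian error at most $2\epsilon$, which is a contradiction.

Fix such a $\lambda$. The minimum of the left side of (9) is attained, so it too exceeds $2\epsilon$. Let $f(x)=\mathrm{sgn}(|x|-\lambda)$, $D=3^{c-1}d$, and $K=2c$. Choose $\lambda_1$ sufficiently large, then $\lambda_2,\dots,\lambda_c$ with every ratio $a_j/a_{j-1}$ sufficiently large, and finally $n\ge2\lambda_c$. The mixture gives weight $1/2$ to $\mathcal B_\lambda$ and shares the rest equally among $\mathcal B_{\lambda_2},\dots,\mathcal B_{\lambda_c}$.

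Suppose $q$ has degree less than $D$ and error at most $\epsilon$ under the mixture. Its error under $\mathcal B_\lambda$ is at most $2\epsilon$, so $|q(x_0)|\ge1/2$ for some $x_0\in[0,2\lambda]$. Under the other components, $\mathbf E|q|\le c$. Thus Lemma 5.1 applies.

Factor $q=q_1q_2$, where $q_1$ has the $N_1$ zeros nearest to $x_0$ and $q_2(x_0)=1$. On $[0,2\lambda]$ we have $q_2=1+O(\lambda/\lambda_1)$. On the same range, the ratio of binomial to Poisson probabilities tends to 1 as $n\to\infty$. So the left side of (9) for $q_1$ is at most $2\epsilon+o(1)$ as $\lambda_1\to\infty$. This forces $N_1\ge d$.

Now divide the inequality of Lemma 5.1 by $a_j/2$. For our choice of scales it gives $n_j>2N_{j-1}-1$, and so $N_j\ge3N_{j-1}$. Hence $\deg q\ge N_c\ge3^{c-1}d=D$, a contradiction. □

### 5.3 The dependence on dimension

**Theorem 5.3** *Let $c$ and $n$ be sufficiently large, with $c\le\sqrt{\ln n}$. Under some mixture of $c$ product distributions on $\{0,1\}^n$, OR needs degree $2^{\Omega(\min\{c,\sqrt{c\log\log n}\})}$ for $L_1$ error $1/20$.*

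**Proof:** We work with $1-\mathrm{OR}$, the indicator of the all-zero string. Set
$$\gamma=\min\Big\{1,\frac{\ln\ln n}{10c}\Big\},\qquad a_j=(1+\gamma)^j(\ln n)^{0.8},\qquad\lambda_j=e^{a_j}\quad(1\le j<c).$$
Then $\gamma\ge1/c$ and $a_j\le(\ln n)^{0.9}$. Give weight $1/3$ to each of $\mathcal B_0$ and $\mathcal B_{\lambda_1}$, and share the rest equally among $\mathcal B_{\lambda_2},\dots,\mathcal B_{\lambda_{c-1}}$. We show that any approximator $q$ has degree $2^{\Omega(c\sqrt\gamma)}$, which is the stated bound. We may assume $\deg q\le D=\lceil e^{c\sqrt\gamma}\rceil$.

The error bound gives $q(0)\ge0.85$ and $\mathbf E_{\mathcal B_{\lambda_1}}|q|\le0.16$. It also gives $\mathbf E_{\mathcal B_{\lambda_j}}|q|\le c\,q(0)$ for all $j$. Apply Lemma 5.1 with $x_0=0$ and $K=c$. Here $W=O(c\sqrt\gamma)$, and since $c^{3/2}\le(\ln n)^{3/4}$, every gap $a_j-a_{j-1}$ is at least $4W$.

We have $N_1\ge1$, because otherwise $|q|\ge q(0)/2$ throughout $[0,2\lambda_1]$. The lemma therefore simplifies to
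$$n_j\ge\tfrac12\sum_{i<j}n_i\big(1-(1+\gamma)^{-(j-i)}\big).$$
Let $h=\lceil\gamma^{-1/2}\rceil$. For $j>h$, the terms with $j-i\ge h$ give $n_j\ge(\sqrt\gamma/4)N_{j-h}$. Summing over $i+h<j\le i+2h$ yields $N_{i+2h}\ge\frac54N_i$. Hence
$$\deg q\ge(5/4)^{\lfloor(c-2)/(2h)\rfloor}=2^{\Omega(c\sqrt\gamma)}.\qquad\square$$

Under each component of this mixture, OR is constant except with probability at most $e^{-\lambda_1}$. The whole degree is thus the cost of mixing.

## 6 Conclusions

Low-order concentration is preserved under mixtures of product distributions, and so polynomial regression needs no information about the mixture beyond a bound on the number of components. Up to logarithmic factors in the degree and accuracy, the worst-case cost of $c$ components is $(3+o(1))^c$. When $c$ is much larger than $\log\log n$, the cost becomes subexponential in $c$.

We do not know whether the logarithmic factors in Theorem 4.2 are needed, or whether Theorem 5.3 extends to $c$ close to $\log^2n$. Our lower bounds also use very biased bits. It would be interesting to determine the base of the exponent when all attribute probabilities are bounded away from zero.
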